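# Gaussian process posteriors under arbitrarily many moment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni impose finitely many moment restrictions through a degenerate Gaussian process prior on the data density, which they combine with a Gaussian approximate likelihood. We prove that the resulting posterior of the structural parameter θ is asymptotically normal in total variation whether the number of restrictions is fixed, grows at any speed with the sample size n, or is infinite. We assume that θ is strongly identified, that the moment functions are smooth in θ with a well-conditioned covariance, and that the prior is smooth in θ and approximates the true density. The only dimension that matters is the effective dimension of the prior. It must be o(√n), or o(n) under a fourth moment condition, and efficiency can fail when it is of order n. When the covariance in the likelihood is known or consistently estimated, we give a necessary and sufficient condition for the normal limit to be the efficient one. Finally, we construct a feasible posterior that imposes all the restrictions and is efficient for every density bounded away from zero and infinity with respect to a known measure, however rough. It uses a pilot density estimate and, if θ is a vector, a preliminary estimate of θ.

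Key words: Moment conditions, Gaussian processes, Bernstein–von Mises theorem, many moments, semiparametric bias.

JEL code: C11, C13, C14

## 1 Introduction

Economic models often deliver more moment restrictions than there are observations. A single conditional restriction already amounts to infinitely many unconditional ones. The usual response is to keep a few of them and to let their number increase slowly with the sample size. A prior on the data distribution offers an alternative: impose every restriction, and let the prior regularize the problem. The purpose of this paper is to show that this alternative gives efficient inference, and to determine when it does.

Let $x_1,\ldots,x_n$ be an *i.i.d.* sample from a distribution $F$ with density $f$, and let $\theta\in\mathbb R^k$ solve $\mathbf E^F h(\theta,x)=0$, where $h$ has $r$ components. Florens and Simoni (2012), FS hereafter, endow $f$ given $\theta$ with a Gaussian process prior that is degenerate in the directions of the moment functions. They replace the likelihood by a Gaussian approximation with known covariance. Their main results, Theorems 3.1 and 3.2, state consistency and asymptotic normality of the posterior of $\theta$. They concern fixed $r$ and rest on high-level conditions on the posterior itself. The later version, Florens and Simoni (2021), develops the asymptotic theory further, still for fixed $r$.

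Other Bayesian treatments of moment models either fix $r$ (Chernozhukov and Hong, 2003; Chib, Shin and Simoni, 2018) or restrict its growth. For conditional restrictions, Chib, Shin and Simoni (2022) obtain the efficiency bound of Chamberlain (1987) under a condition that implies $r=o(n^{1/5})$. The corresponding frequentist condition of Donald, Imbens and Newey (2003) implies $r=o(n^{1/3})$. Chernozhukov *et al.* (2025) study quasi-posteriors in growing dimension, and Kankanala (2025) studies quasi-posteriors for conditional restrictions with a nonparametric first stage. Walker (2024) avoids selecting moments by leaving the conditional density unrestricted and defining $\theta$ as a minimum distance functional. His Bernstein–von Mises theorem uses the exact likelihood and is verified under smoothness conditions. To our knowledge, no such theorem is available for the FS posterior when the restrictions outnumber the observations.

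We make three contributions. Throughout, $\theta$ is strongly identified in a compact convex set, the moment functions are smooth in $\theta$, and their covariance is bounded and boundedly invertible.

First, we remove every condition on $r$, and allow $r=\infty$. For priors that are smooth in $\theta$ and approximate the true density, Theorems 3.1 and 3.2 give the rate of concentration of the posterior and its normal limit in total variation. The role of $r$ is taken over by $N=\sum_j n\lambda_j/(1+n\lambda_j)$, where the $\lambda_j$ are the prior variances. We need $N=o(\sqrt n)$, or $N=o(n)$ together with a fourth moment bound. The relation $N=o(n)$ holds for every fixed trace-class prior.

Second, when the covariance in the likelihood is known or consistently estimated, Theorem 3.3 gives a necessary and sufficient condition for the limit to be efficient. The condition is not automatic. In Example 3.1, a fixed prior with full support gives a posterior of the correct width that misses the true value by many standard deviations.

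Third, we dispense with the known covariance. Theorem 4.1 exhibits a feasible posterior that is efficient for every density bounded away from zero and infinity with respect to a known measure. No smoothness of the density or of the optimal instruments is required. The procedure uses a consistent pilot density and, for $k\ge2$, a $\sqrt n$-consistent preliminary estimator.

Several ideas come from earlier work. The bias that a nuisance prior can cause is studied by Castillo (2012a,b), Bickel and Kleijn (2012) and Knapik, van der Vaart and van Zanten (2011). Magra, van der Vaart and van Zanten (2023) give sufficient conditions for efficiency in a white noise model with a smoothing operator that depends on a scalar parameter. Our model has a similar linear structure, but the noise is an empirical process and the operators need not be smoothing. Aligning the prior with a least favourable direction appears in Yang, Cheng and Dunson (2015) and Ray and van der Vaart (2020). We do so with the transport equation of Kato (1950). The quadratic term that we must control is the analogue of the many-moment term in Newey and Windmeijer (2009), and regularization of a continuum of moments goes back to Carrasco and Florens (2000).

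Like FS, we work with the Gaussian approximate likelihood and do not force prior draws to be nonnegative. Moment functions that are not differentiable in $\theta$ are not covered.

Section 2 describes the model and computes the posterior. Section 3 contains the asymptotic analysis, and Section 4 the feasible procedure.

## 2 The Semiparametric Model

The observations have distribution $F_*$ on a Borel set $S\subset\mathbb R^m$. We write $\mathbf E_*$ for expectation under $F_*$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-F_*)$. Densities are taken with respect to a probability measure $\Pi$. We put $f_*=dF_*/d\Pi$ and $\mathcal E=L^2(\Pi)$. The set $\Theta\subset\mathbb R^k$ is compact and convex, with nonempty interior.

The restrictions are indexed by a separable Hilbert space $\mathcal G$ of dimension $r\le\infty$. Given bounded operators $H_\theta:\mathcal G\to\mathcal E$, they read
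$$\mathbf E^F[(H_\theta a)(x)]=0\quad\text{for all }a\in\mathcal G,\qquad\text{that is,}\qquad H_\theta^*f=0 .$$
The model of FS has $\mathcal G=\mathbb R^r$ and $H_\theta a=a'h(\theta,\cdot)$. Conditional restrictions are treated in Section 4.3.

Apart from $\Theta$ and the prior of $\theta$, every object may change with $n$. The positive constants $c,C$ vary from line to line but depend neither on $n$ nor on $r$. Fix an integer $\kappa\ge3$ with $\kappa>1+k/2$. A map from $\Theta$ to a normed space is called *smooth* if it is $\kappa$ times continuously differentiable and its derivatives of orders $0,\ldots,\kappa$ are bounded by $C$. For operators we use the operator norm.

**A-1.** $c\le f_*\le C$, the map $\theta\mapsto H_\theta$ is smooth, and $Var^\Pi(H_\theta a)\ge c\|a\|^2$ for all $\theta$ and $a$.

**A-2.** There is $\theta_*\in\Theta$, at distance at least $c$ from the boundary, such that $H_{\theta_*}^*f_*=0$ and $\|H_\theta^*f_*\|\ge c|\theta-\theta_*|$ for all $\theta\in\Theta$.

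Define $\bar H_\theta(a_0,a)=a_0+H_\theta a$ on $\mathbb R\oplus\mathcal G$. By A-1, $\|\bar H_\theta(a_0,a)\|\ge c\|a\|$. Since also $|a_0|\le\|\bar H_\theta(a_0,a)\|+C\|a\|$, we have $cI\le\bar H_\theta^*\bar H_\theta\le CI$. Let
$$\mathcal A_\theta=\{f\in\mathcal E:\bar H_\theta^*f=(1,0)\},\qquad \mathcal V_\theta=\ker\bar H_\theta^*,\qquad P_\theta=\bar H_\theta(\bar H_\theta^*\bar H_\theta)^{-1}\bar H_\theta^* .$$
The affine space $\mathcal A_\theta$ consists of the functions of unit mass that satisfy the restrictions. The operator $P_\theta^\perp=I-P_\theta$ is the orthogonal projection on $\mathcal V_\theta$.

### 2.1 Prior distribution

**A-3.** The prior of $\theta$ has a continuous and positive density $\mu_\theta$ on $\Theta$.

Given $\theta$, the prior of $f$ is the law of
$$f=f_{0\theta}+\sum_j\sqrt{\lambda_j}\,\xi_j\varphi_{\theta j},\qquad \lambda_j\ge0,\quad\sum_j\lambda_j<\infty, \tag{2.1}$$
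where the $\xi_j$ are independent standard normal variables. Let $T_\theta b=\sum_jb_j\varphi_{\theta j}$ for $b\in\ell^2$. The prior covariance is $\Omega_{0\theta}=T_\theta\,\mathrm{diag}(\lambda_j)\,T_\theta^*$.

**A-4.** For all $\theta$ and $j$, $f_{0\theta}\in\mathcal A_\theta$ and $\varphi_{\theta j}\in\mathcal V_\theta$. The maps $\theta\mapsto f_{0\theta}$ and $\theta\mapsto T_\theta$ are smooth, and $\|T_\theta b\|\ge c|b|$.

The first sentence of A-4 corresponds to Restrictions 1 and 2 of FS, except that $f_{0\theta}$ may change sign. It implies that $f\in\mathcal A_\theta$ almost surely.

### 2.2 The sampling model

FS choose a kernel $\mathsf k(t,x)$, put $\hat r(t)=\mathbb P_n\mathsf k(t,\cdot)$ and $(Kf)(t)=\int\mathsf k(t,x)f(x)\Pi(dx)$, and model $\hat r$ as $\mathcal N(Kf,\Sigma/n)$ in an $L^2$ space. We let $\Sigma$ be the covariance operator of $\mathsf k(\cdot,x)$ under $\Pi$.

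Suppose that $f-1=K^*\chi-\int K^*\chi\,d\Pi$ for some $\chi$. Then $K(f-1)=\Sigma\chi$, and the Cameron–Martin density with respect to $\mathcal N(K1,\Sigma/n)$, evaluated at $\hat r$, is
$$\exp\Big\{n\,\mathbb P_n(f-1)-\frac n2\|f-1\|^2\Big\}. \tag{2.2}$$
When $K$ is injective, such $f$ are dense among the functions of unit mass. We take (2.2) as the likelihood for all $f$. It does not involve the kernel. All probability statements below refer to the *i.i.d.* sample, not to the Gaussian approximation.

**Remark 2.1.** FS compute $\Sigma$ under $F_*$ and allow any dominating measure. Dividing all their densities by the true one turns their model into ours with $\Pi=F_*$ and $f_*=1$. Integrating (2.2) coordinate by coordinate then gives their formula (2.16). The division destroys the orthonormality of their eigenfunctions, which is why A-4 does not ask for it. In Section 4, $\Pi$ is an estimate of $F_*$.

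### 2.3 Posterior distribution

We first fix versions of functions that depend on $\theta$. For a function on $\Theta$ with values in a Hilbert space, let $\|\cdot\|_\kappa$ be the Sobolev norm given by $\|u\|_\kappa^2=\sum_{|\alpha|\le\kappa}\int_\Theta|\partial^\alpha u|^2d\theta$. Since $\kappa>1+k/2$, the Sobolev embedding theorem (Adams and Fournier, 2003, Theorem 4.12), applied to each coordinate, gives an $\epsilon_0>0$ such that
$$\sup_\theta|u(\theta)|+\sup_\theta|\nabla u(\theta)|+\sup_{\theta\ne\theta'}\frac{|\nabla u(\theta)-\nabla u(\theta')|}{|\theta-\theta'|^{\epsilon_0}}\le C\|u\|_\kappa . \tag{2.3}$$

**Lemma 2.1.** *Let $\mathcal K$ be a separable Hilbert space, and let $\theta\mapsto\omega_\theta\in L^2(\Pi;\mathcal K)$ be $\kappa$ times continuously differentiable, with derivatives of orders $0,\ldots,\kappa$ bounded by $M$. There is a version such that $\theta\mapsto\omega_\theta(x)$ is continuously differentiable, with finite Sobolev norm, for almost every $x$. Its derivatives are versions of the $L^2$ derivatives. If $f_*\le C$, then $\mathbf E_*\|\mathbb G_n\omega\|_\kappa^2\le CM^2$.*

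**Proof.** By Fubini's theorem, the Sobolev space of $L^2(\Pi;\mathcal K)$-valued functions is the $L^2(\Pi)$ space of functions with values in the $\mathcal K$-valued Sobolev space. This gives a version with $\int\|\omega(x)\|_\kappa^2\Pi(dx)\le CM^2$, whose weak derivatives are the $L^2$ derivatives for almost every $\theta$. By (2.3), this version and its gradient are continuous in $\theta$, both pointwise and in $L^2$. They therefore agree with $\omega_\theta$ and its $L^2$ gradient for every $\theta$. The last claim is the formula for the variance of a sum of independent Hilbert space-valued variables. □

We always use these versions. Define
$$d_j=\frac{n\lambda_j}{1+n\lambda_j},\qquad D=\mathrm{diag}(d_j),\qquad N=\sum_jd_j,$$
$$Z_\theta=T_\theta D^{1/2},\qquad\zeta_\theta(x)=\big(d_j^{1/2}\varphi_{\theta j}(x)\big)_j,\qquad\Xi_\theta=I-D+Z_\theta^*Z_\theta .$$
We call $N$ the *effective dimension* of the prior. By A-4, $cI\le\Xi_\theta\le CI$, so $\Xi_\theta^{-1}$ is smooth. Moreover, for $|\alpha|\le\kappa$,
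$$\|\partial^\alpha Z_\theta\|\le C,\qquad\|\partial^\alpha Z_\theta\|_{HS}^2=\int|\partial^\alpha\zeta_\theta|^2d\Pi\le CN, \tag{2.4}$$
where $HS$ denotes the Hilbert–Schmidt norm. Finally, put
$$R_\theta=(I+n\Omega_{0\theta})^{-1},\qquad\delta_\theta=f_*-f_{0\theta},\qquad e_\theta=R_\theta\delta_\theta,$$
$$Q_n(\theta)=\langle\delta_\theta,e_\theta\rangle,\qquad U_n(\theta)=\langle\mathbb G_n\zeta_\theta,\Xi_\theta^{-1}\mathbb G_n\zeta_\theta\rangle .$$

**Lemma 2.2.** *Under A-1, A-3 and A-4, the marginal posterior $\mu_\theta^{\hat r}$ of $\theta$ has a density proportional to $\mu_\theta(\theta)e^{\ell_n(\theta)}$, where*
$$\ell_n(\theta)=-\frac n2Q_n(\theta)-\sqrt n\,\mathbb G_ne_\theta+\frac12U_n(\theta)-\frac12\log\det\Xi_\theta . \tag{2.5}$$

**Proof.** Up to a term free of $f$, the exponent in (2.2) is $\sqrt n\,\mathbb G_n(f-f_*)-\frac n2\|f-f_*\|^2$. Let $\Lambda=\mathrm{diag}(n\lambda_j)$. Substituting (2.1), this becomes
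$$-\sqrt n\,\mathbb G_n\delta_\theta-\frac n2\|\delta_\theta\|^2+\langle\xi,\tilde b\rangle-\frac12\langle\xi,\tilde G\xi\rangle,$$
where
$$\tilde b=(I+\Lambda)^{1/2}(\mathbb G_n\zeta_\theta+\sqrt nZ_\theta^*\delta_\theta)\in\ell^2,\qquad \tilde G=\Lambda^{1/2}T_\theta^*T_\theta\Lambda^{1/2}.$$
The operator $\tilde G$ is nonnegative and trace-class. Integrating the exponential of the last two terms over $\xi$ gives $\det(I+\tilde G)^{-1/2}\exp\{\frac12\langle\tilde b,(I+\tilde G)^{-1}\tilde b\rangle\}$. Now $I+\tilde G=(I+\Lambda)^{1/2}\Xi_\theta(I+\Lambda)^{1/2}$, and Woodbury's identity gives
$$R_\theta=I-Z_\theta\Xi_\theta^{-1}Z_\theta^* . \tag{2.6}$$
Expanding the quadratic form and dropping the constant $\det(I+\Lambda)$ yields (2.5). □

The density $f_*$ enters (2.5) only through the way the terms are grouped. The posterior is a function of the data, of $\Pi$ and of the prior.

## 3 Asymptotic Analysis

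An omitted subscript $\theta$ means $\theta=\theta_*$. Let $\rho_n^2=Q_n(\theta_*)$. We use two further assumptions.

**B-1.** $\rho_n\to0$.

**B-2.** Either *(a)* $N=o(\sqrt n)$, or *(b)* $N=o(n)$ and $\|\partial^\alpha\varphi_{\theta j}\|_{L^4(\Pi)}\le C$ for all $\theta$, $j$ and $|\alpha|\le\kappa$.

Assumption B-1 says that the prior approximates the true density, at no particular rate. Indeed, for any operator $\mathsf L$ with $\mathsf L\mathsf L^*=\Omega_0$ and any $u\in\mathcal E$, the ridge regression formula gives
$$\langle u,Ru\rangle=\min_\chi\big\{\|u-\mathsf L\chi\|^2+\|\chi\|^2/n\big\}. \tag{3.1}$$
No assumption limits $r$.

To describe the limit, put $W_\theta=D^{1/2}\Xi_\theta^{-1}D^{1/2}$ and $g_\theta=W_\theta T_\theta^*\delta_\theta$. By (2.6),
$$f_*-e_\theta=f_{0\theta}+T_\theta g_\theta .$$
This is the regularized approximation of $f_*$ under the prior. If its coefficients are held fixed while the $l$-th coordinate of $\theta$ varies, it moves with velocity
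$$v_{\theta l}=\partial_lf_{0\theta}+(\partial_lT_\theta)g_\theta,\qquad l=1,\ldots,k .$$
At $\theta_*$ we define
$$\psi_n=(Rv_l)_{l\le k},\qquad J_n=\big(\langle v_l,Rv_{l'}\rangle\big)_{l,l'\le k},\qquad\gamma_n^2=\sum_l\langle P^\perp v_l,RP^\perp v_l\rangle,\qquad\Gamma_l=(\partial_lH)^*f_* .$$
The expected criterion is
$$L_n(\theta)=\mathbf E_*\ell_n(\theta)=-\frac n2Q_n(\theta)+t_n(\theta),\qquad t_n(\theta)=\frac12\mathbf E_*U_n(\theta)-\frac12\log\det\Xi_\theta .$$
We call $B_n=\nabla L_n(\theta_*)$ the *score bias*. It is deterministic.

### 3.1 Posterior Consistency

The first lemma deals with $L_n$ and the second with $\ell_n-L_n$.

**Lemma 3.1.** *Assume A-1, A-2, A-4, B-1 and $N=o(n)$. For large $n$ the following statements hold.*

*(i) At $\theta_*$, $\partial_le=-Rv_l+O(\rho_n)$ and $\bar H^*v_l=(0,-\Gamma_l)+O(\rho_n)$ in norm. Also $cI\le J_n\le CI$.*

*(ii) The coordinates of $B_n$ are $n\langle e,v_l\rangle+\partial_lt_n(\theta_*)$, and $|B_n|\le n\rho_n\gamma_n+CN$.*

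*(iii) $n^{-1}\nabla^2L_n(\theta)=-J_n+O(\rho_n+N/n+|\theta-\theta_*|)$, uniformly on $\Theta$.*

*(iv) $L_n$ has a unique maximizer $\theta_n^\circ$. It satisfies $\theta_n^\circ-\theta_*=(J_n+o(1))^{-1}B_n/n\to0$ and*
$$-Cn|\theta-\theta_n^\circ|^2\le L_n(\theta)-L_n(\theta_n^\circ)\le-cn|\theta-\theta_n^\circ|^2,\qquad\theta\in\Theta .$$

**Proof.** The maps $W_\theta$, $R_\theta$, $g_\theta$, $e_\theta$ and $Q_n$ are smooth. Since $0\le R_\theta\le I$, we have $\|e_\theta\|^2\le Q_n(\theta)$, and in particular $\|e\|\le\rho_n$. The range of $\Omega_{0\theta}$ lies in $\mathcal V_\theta$, so $R_\theta P_\theta=P_\theta R_\theta=P_\theta$.

*(i)* We have $\partial_lW=-W\{(\partial_lT)^*T+T^*\partial_lT\}W$ and $R=I-TWT^*$. Hence
$$\partial_lR=-R(\partial_lT)WT^*-TW(\partial_lT)^*R .$$
This identity holds at every $\theta$, and it gives
$$\partial_le_\theta=-R_\theta v_{\theta l}-T_\theta W_\theta(\partial_lT_\theta)^*e_\theta,\qquad\partial_lQ_n(\theta)=-2\langle e_\theta,v_{\theta l}\rangle . \tag{3.2}$$
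The first claim follows.

By A-4, $\bar H_\theta^*(f_{0\theta}+T_\theta b)=(1,0)$ for all $\theta$ and $b$. Differentiating at $\theta_*$ with $b=g$ held fixed, we get $\bar H^*v_l=-(\partial_l\bar H)^*(f_*-e)$. This is the second claim.

By A-2, $\|\sum_lu_l\Gamma_l\|\ge c|u|$ for $u\in\mathbb R^k$. For large $n$ it follows that
$$u'J_nu\ge\Big\|P\sum_lu_lv_l\Big\|^2\ge c\Big\|\bar H^*\sum_lu_lv_l\Big\|^2\ge c|u|^2 .$$
The upper bound holds because the $v_l$ are bounded.

*(ii)* We have $\mathbf E_*U_n(\theta)=\mathrm{tr}(\Xi_\theta^{-1}Z_\theta^*\mathsf CZ_\theta)$, where $\mathsf C$ is the bounded operator on $\mathcal E$ that represents the covariance under $F_*$. Also $\partial_l\log\det\Xi_\theta=\mathrm{tr}\{\Xi_\theta^{-1}\partial_l(Z_\theta^*Z_\theta)\}$. Thus each derivative of $t_n$ of order 1, 2 or 3 is a finite sum of traces of products of bounded operators, two of which obey the Hilbert–Schmidt bound (2.4). These derivatives are therefore $O(N)$, uniformly on $\Theta$.

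The formula for $B_n$ follows from (3.2). Since $\delta\in\mathcal V$, we have $\langle e,v_l\rangle=\langle\delta,RP^\perp v_l\rangle$. The Cauchy–Schwarz inequality for the form $\langle\cdot,R\,\cdot\rangle$ gives the bound.

*(iii)* Differentiate the second identity in (3.2) and use *(i)*. This gives $\nabla^2Q_n(\theta_*)=2J_n+O(\rho_n)$. The third derivatives of $Q_n$ are bounded, and $\nabla^2t_n=O(N)$.

*(iv)* Because $f_*-e_\theta\in\mathcal A_\theta$, we have $H_\theta^*e_\theta=H_\theta^*f_*$. By A-2, $Q_n(\theta)\ge\|e_\theta\|^2\ge c|\theta-\theta_*|^2$. Consequently
$$L_n(\theta)-L_n(\theta_*)\le-cn|\theta-\theta_*|^2+n\rho_n^2/2+CN . \tag{3.3}$$
Every maximizer is therefore within $o(1)$ of $\theta_*$, and is an interior point.

By *(i)* and *(iii)*, $\nabla^2L_n\le-cnI$ on a ball of fixed radius around $\theta_*$. This gives uniqueness, and the upper bound on that ball. Outside the ball, (3.3) gives $L_n(\theta)\le L_n(\theta_n^\circ)-cn$, which suffices because $\Theta$ is bounded. The lower bound follows from $\|\nabla^2L_n\|\le Cn$. Finally, integrating the Hessian along the segment from $\theta_*$ to $\theta_n^\circ$ gives $0=B_n-n(J_n+o(1))(\theta_n^\circ-\theta_*)$. □

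**Lemma 3.2.** *Assume A-1, A-2, A-4, B-1 and B-2, and let $Y_n=n^{-1/2}(\ell_n-L_n)$. Then $\Upsilon_n:=\sup_\theta|\nabla Y_n(\theta)|=O_p(1)$. For every sequence $\epsilon_n\to0$,*
$$\sup_{|\theta-\theta_*|\le\epsilon_n}|\nabla Y_n(\theta)-\mathbb G_n\psi_n|=o_p(1).$$

**Proof.** By (2.5),
$$Y_n(\theta)=-\mathbb G_ne_\theta+\frac{U_n(\theta)-\mathbf E_*U_n(\theta)}{2\sqrt n}.$$
By Lemma 2.1 and (2.3), the gradient of the first term is $O_p(1)$ in supremum norm and in Hölder norm. By Lemma 3.1*(i)*, its value at $\theta_*$ is $\mathbb G_n\psi_n+O_p(\rho_n)$. It remains to prove that
$$\sup_\theta|\nabla(U_n-\mathbf E_*U_n)(\theta)|=o_p(\sqrt n). \tag{3.4}$$

Under B-2*(a)*, Lemma 2.1, (2.3) and (2.4) give $\sup|\nabla U_n|\le C\|\mathbb G_n\zeta\|_\kappa^2=O_p(N)$. We have already seen that $\nabla\mathbf E_*U_n=O(N)$. So (3.4) holds.

Assume B-2*(b)*. By Leibniz' rule, for $|\alpha|\le\kappa$ the weak derivative $\partial^\alpha U_n(\theta)$ is a finite sum of terms
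$$\langle\mathbb G_n\omega,\mathsf O\,\mathbb G_n\omega'\rangle=\frac1n\sum_{i}\langle\bar\omega(x_i),\mathsf O\bar\omega'(x_i)\rangle+\frac1n\sum_{i\ne i'}\langle\bar\omega(x_i),\mathsf O\bar\omega'(x_{i'})\rangle .$$
Here $\omega$ and $\omega'$ are derivatives of $\zeta_\theta$ of order at most $\kappa$, a bar denotes centring under $F_*$, and $\mathsf O$ is a nonrandom operator with $\|\mathsf O\|\le C$. The expectations of these terms add up to $\partial^\alpha\mathbf E_*U_n(\theta)$.

Minkowski's inequality and the $L^4$ bound give $\mathbf E_*|\omega|^4\le CN^2$, and likewise for $\omega'$. The first sum therefore has variance at most $CN^2/n$. The second sum is a degenerate $U$-statistic with mean zero, and its variance is at most
$$2\,\mathbf E_*\langle\bar\omega(x_1),\mathsf O\bar\omega'(x_2)\rangle^2\le2\|Var_*(\omega')\|\;\mathbf E_*|\mathsf O^*\bar\omega|^2\le CN .$$
The last step uses both bounds in (2.4): the first controls the operator norm of $Var_*(\omega')$, and the second controls $\mathbf E_*|\bar\omega|^2$. Thus
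$$Var_*\langle\mathbb G_n\omega,\mathsf O\,\mathbb G_n\omega'\rangle\le C(N+N^2/n). \tag{3.5}$$
Integrating over $\Theta$ gives $\mathbf E_*\|U_n-\mathbf E_*U_n\|_\kappa^2\le C(N+N^2/n)=o(n)$. Now (3.4) follows from (2.3). □

**Theorem 3.1.** *Under A-1 to A-4, B-1 and B-2, for every $M_n\to\infty$,*
$$\mu_\theta^{\hat r}\big(\sqrt n|\theta-\theta_n^\circ|>M_n\big)\to0\quad\text{in probability}.$$
*In particular, the posterior is consistent. The same statement holds with $\theta_*$ in place of $\theta_n^\circ$ if and only if $B_n=O(\sqrt n)$.*

**Proof.** Put $u=\sqrt n(\theta-\theta_n^\circ)$. By Lemmas 3.1 and 3.2,
$$-C|u|^2-\Upsilon_n|u|\le\ell_n(\theta)-\ell_n(\theta_n^\circ)\le-c|u|^2+\Upsilon_n|u|,\qquad\theta\in\Theta . \tag{3.6}$$
For large $n$, the ball $|u|\le1$ corresponds to points of $\Theta$. By A-3, the posterior probability of $|u|>M_n$ is then at most
$$Ce^{\Upsilon_n}\int_{|u|>M_n}e^{-c|u|^2+\Upsilon_n|u|}du=o_p(1).$$
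By Lemma 3.1, $|\theta_n^\circ-\theta_*|$ is of the exact order $|B_n|/n$, so $B_n=O(\sqrt n)$ is sufficient for the last claim. If it fails, take $M_n=\sqrt n|\theta_n^\circ-\theta_*|/2$ along a subsequence on which this diverges. Along it, the posterior probability of $\sqrt n|\theta-\theta_*|\le M_n$ tends to zero. □

### 3.2 Asymptotic Normality in Total Variation

The next theorem is our main result.

**Theorem 3.2.** *Assume A-1 to A-4, B-1 and B-2, and let the number of restrictions $r=r_n\le\infty$ be arbitrary. With $m_n=\theta_n^\circ+n^{-1/2}J_n^{-1}\mathbb G_n\psi_n$,*
$$\big\|\mu_\theta^{\hat r}-\mathcal N\big(m_n,(nJ_n)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability}.$$
*The posterior mean and every posterior mode equal $m_n+o_p(n^{-1/2})$.*

**Proof.** With $\theta=\theta_n^\circ+u/\sqrt n$, define
$$\pi_n(u)=e^{\ell_n(\theta)-\ell_n(\theta_n^\circ)}\frac{\mu_\theta(\theta)}{\mu_\theta(\theta_n^\circ)}1\{\theta\in\Theta\},\qquad\pi_n^0(u)=\exp\Big\{u'\mathbb G_n\psi_n-\frac12u'J_nu\Big\}.$$
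We have $\nabla L_n(\theta_n^\circ)=0$ and $\theta_n^\circ-\theta_*\to0$. Lemma 3.1*(iii)*, Lemma 3.2 and A-3 therefore give, for each fixed $M$,
$$\sup_{|u|\le M}|\log\pi_n(u)-\log\pi_n^0(u)|=o_p(1).$$
By (3.6), both functions are bounded by $C\exp\{-c|u|^2+(\Upsilon_n+|\mathbb G_n\psi_n|)|u|\}$, where the coefficient of $|u|$ is $O_p(1)$. Splitting the integral at $|u|=M$, and letting first $n$ and then $M$ tend to infinity, we obtain
$$\int(1+|u|)\,|\pi_n(u)-\pi_n^0(u)|\,du=o_p(1).$$
Also $\int\pi_n^0\ge c$, and the normalized $\pi_n^0$ is the density of $\mathcal N(J_n^{-1}\mathbb G_n\psi_n,J_n^{-1})$. This proves the claims about total variation and about the mean.

A mode $\hat u$ satisfies $\pi_n(\hat u)\ge\pi_n(0)=1$, so $\hat u=O_p(1)$. The locally uniform approximation and $J_n\ge cI$ then give $\hat u=J_n^{-1}\mathbb G_n\psi_n+o_p(1)$. □

### 3.3 Efficiency: a necessary and sufficient condition

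Let $Va=H^*(f_*Ha)$. This is the covariance operator of the moment functions under $F_*$, and $cI\le V\le CI$. Define
$$s_l=-HV^{-1}\Gamma_l,\qquad\mathcal I=\mathbf E_*ss'=\big(\langle\Gamma_l,V^{-1}\Gamma_{l'}\rangle\big)_{l,l'},\qquad\hat\theta_n=\theta_*+\mathcal I^{-1}\mathbb P_ns .$$
The eigenvalues of $\mathcal I$ lie between $c$ and $C$. For finite $r$, $\hat\theta_n$ is the linear expansion of the optimally weighted GMM estimator.

In general, $s_l$ is the element of $H\mathcal G$ such that $\mathbf E_*[s_l\,Ha]=-\langle\Gamma_l,a\rangle$ for all $a$. The score attached to a closed subspace $\mathcal G'\subset\mathcal G$ is therefore the $L^2(F_*)$ projection of $s$ on $H\mathcal G'$. It follows that $\mathcal I$ is the supremum of the GMM information matrices of all finite subsystems of restrictions.

Put $\eta_n=\max_l\|(f_*-1)s_l\|$. This measures the error made by computing $\Sigma$ under $\Pi$. It is zero in the setting of FS.

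**Theorem 3.3.** *Assume A-1 to A-4, B-1, B-2 and $\eta_n\to0$.*

*(i) If $\gamma_n\to0$, then $\|\mu_\theta^{\hat r}-\mathcal N(\hat\theta_n+\theta_n^\circ-\theta_*,(n\mathcal I)^{-1})\|_{TV}\to0$ in probability.*

*(ii) The efficient approximation*
$$\big\|\mu_\theta^{\hat r}-\mathcal N\big(\hat\theta_n,(n\mathcal I)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability} \tag{3.7}$$
*holds if and only if $\gamma_n\to0$ and $B_n=o(\sqrt n)$.*

**Proof.** By the definition of $s_l$, $\bar H^*(f_*s_l)=(0,-\Gamma_l)$. Lemma 3.1*(i)* then gives $\|P(v_l-f_*s_l)\|\le C\rho_n$. Since $Ps_l=s_l$, we get $\|Pv_l-s_l\|\le C\rho_n+\eta_n$. Moreover, $\langle s_l,s_{l'}\rangle=\mathcal I_{ll'}+O(\eta_n)$. From $R=P+P^\perp RP^\perp$ we deduce
$$J_n=\mathcal I+\Psi_n+o(1),\qquad\|Rv_l-s_l\|\le\gamma_n+o(1),$$
where $\Psi_n=(\langle P^\perp v_l,RP^\perp v_{l'}\rangle)_{l,l'}$ is nonnegative with trace $\gamma_n^2$.

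We use the following fact. Two sequences of normal laws on $\mathbb R^k$, with covariance eigenvalues between $c$ and $C$, merge in total variation if and only if the differences of their means and of their covariances tend to zero. We apply it after rescaling by $\sqrt n$.

If $\gamma_n\to0$, then $J_n-\mathcal I\to0$ and $\mathbb G_n\psi_n=\sqrt n\,\mathbb P_ns+o_p(1)$. Theorem 3.2 now gives *(i)*. In this case (3.7) is equivalent to $\sqrt n(\theta_n^\circ-\theta_*)\to0$, that is, to $B_n=o(\sqrt n)$.

Conversely, (3.7) and Theorem 3.2 force $J_n-\mathcal I\to0$, and hence $\gamma_n\to0$. This completes the proof of *(ii)*. □

For a fixed prior, the conditions reduce to the convergence of explicit series.

**Corollary 3.1.** *Let $\Pi=F_*$, and suppose that the model and the prior do not depend on $n$. Assume A-1 to A-4, and that the prior has full support: all $\lambda_j>0$ and $T\ell^2=\mathcal V$. Define $b,b^{(1)},\ldots,b^{(k)}\in\ell^2$ by*
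$$f_*-f_0=Tb,\qquad P^\perp\{\partial_lf_0+(\partial_lT)b\}=Tb^{(l)} .$$

*(i) If $\sum_j\lambda_j^{1/2}<\infty$, or if the $L^4$ bound in B-2 holds, then the conclusions of Theorems 3.1, 3.2 and 3.3(i) hold.*

*(ii) If $\sum_j\lambda_j^{1/2}<\infty$ and $\sum_j\lambda_j^{-1/2}\{b_j^2+\sum_l(b_j^{(l)})^2\}<\infty$, then (3.7) holds.*

**Proof.** In (3.1), take $\mathsf L=T\,\mathrm{diag}(\lambda_j^{1/2})$ and $\chi_j=d_j\tilde b_j\lambda_j^{-1/2}$. This gives, for every $\tilde b\in\ell^2$,
$$\langle T\tilde b,RT\tilde b\rangle\le C\sum_j\frac{\tilde b_j^2}{1+n\lambda_j}.$$
Since $T(b-g)=e$, we have $|b-g|\le C\rho_n$, and so $P^\perp v_l=Tb^{(l)}+O(\rho_n)$. Hence
$$\rho_n^2+\gamma_n^2\le C\sum_j\frac{b_j^2+\sum_l(b_j^{(l)})^2}{1+n\lambda_j}.$$
Dominated convergence gives $\rho_n\to0$, $\gamma_n\to0$ and $N/n\to0$.

Next, $\sqrt n/(1+n\lambda_j)$ tends to zero and is at most $\lambda_j^{-1/2}/2$. Therefore $\sum\lambda_j^{1/2}<\infty$ implies $N=o(\sqrt n)$, and *(i)* follows. Under the conditions of *(ii)*, the same bound gives $\sqrt n(\rho_n^2+\gamma_n^2)\to0$. Then $B_n=o(\sqrt n)$ by Lemma 3.1*(ii)*. □

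**Example 3.1.** We show that the score bias can be large, and that $N=o(n)$ cannot be weakened to $N=O(n)$.

Let $x=(y,z)$ be uniform on $\{-1,1\}\times[0,1]$, with $\Pi=F_*$ and $\Theta=[-1/2,1/2]$. Impose $\mathbf E[y-\theta\,|\,z]=0$, so that $\mathcal G=L^2[0,1]$ and $H_\theta a=(y-\theta)a(z)$. Then A-1 and A-2 hold, with $\theta_*=0$, $\mathcal I=1$ and $\hat\theta_n=\bar y$, the sample mean of $y$. With $\phi_j(z)=\sqrt2\cos(\pi jz)$ for $j\ge1$, take
$$\varphi_{\theta j}=\frac{1+\theta y}{\sqrt{1+\theta^2}}\,\phi_j(z),\qquad f_{0\theta}=1+\theta y-(1+\theta)T_\theta b .$$
The $\varphi_{\theta j}$ form an orthonormal basis of $\mathcal V_\theta$ and are orthogonal to $y$. Assumption A-4 and the $L^4$ bound hold. We have $\Xi_\theta=I$ and $\mathbf E_*U_n=N$, so $t_n$ is constant. Furthermore,
$$Q_n(\theta)=\theta^2+(1+\theta)^2\rho_n^2,\qquad\rho_n^2=\sum_j\frac{b_j^2}{1+n\lambda_j}.$$
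Hence $B_n=-n\rho_n^2$ and, for large $n$, $\theta_n^\circ=-\rho_n^2/(1+\rho_n^2)$.

*The bias.* Let $\lambda_j=j^{-\sigma}$ with $\sigma>1$, and $b_j=\epsilon j^{-\tau-1/2}$ with $\epsilon,\tau>0$. Corollary 3.1*(i)* applies. We have $\rho_n^2\asymp n^{-2\tau/\sigma}$ if $2\tau<\sigma$, and $\rho_n^2=O(n^{-1}\log n)$ otherwise. Thus (3.7) holds if and only if $\tau>\sigma/4$.

Here $b^{(1)}=-b$, so this is exactly the second summability condition in Corollary 3.1*(ii)*. For $\tau<\sigma/4$, the posterior has spread $n^{-1/2}$ but is centred at a distance of order $n^{-2\tau/\sigma}$ from $\theta_*$. When $\tau>1/2$ and $\epsilon$ is small, $f_{0\theta}$ is a genuine density, so the failure is not caused by a signed prior mean.

*The effective dimension.* Now let $b=0$, with $\lambda_j=1/n$ for $j\le n$ and $\lambda_j=0$ otherwise. Then $\rho_n=\gamma_n=B_n=0$ and $m_n=\bar y$, but $N=n/2$. For $p,q\in\{0,1\}$, put $U_{pq}=\sum_{j\le n}\mathbb G_n(y^p\phi_j)\,\mathbb G_n(y^q\phi_j)$. Up to a constant,
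$$\ell_n(\theta)=n\theta\bar y-\frac{n\theta^2}2+\frac{2\theta U_{01}+\theta^2(U_{11}-U_{00})}{4(1+\theta^2)} .$$
The variables $U_{01}$ and $U_{11}-U_{00}$ have mean zero. Their variances are $O(n)$ by (3.5), whose proof did not use $N=o(n)$. The conclusion of Lemma 3.2 thus holds with $\sqrt n\bar y+U_{01}/(2\sqrt n)$ in place of $\mathbb G_n\psi_n$. By the proof of Theorem 3.2, the posterior merges with $\mathcal N(\bar y+U_{01}/(2n),1/n)$.

A direct computation gives
$$\mathbf E_*\big[(U_{01}/\sqrt n)(\sqrt n\bar y)\big]=\frac1n\sum_{j\le n}\mathbf E_*\phi_j^2=1 .$$
The two factors are bounded in $L^2$ and $L^4$ respectively, so their product is uniformly integrable. Therefore $U_{01}/\sqrt n$ does not tend to zero in probability, and (3.7) fails.

## 4 Implementation

Two obstacles remain. The choice $\Pi=F_*$ is not available in practice, and Corollary 3.1*(ii)* is a smoothness condition on unknown functions. We now remove both. By Lemma 3.1, the leading part of the bias comes from $P^\perp v_l$, the motion of the prior *within* the constraint set. We therefore build a prior that, near $\theta_*$, moves orthogonally to that set.

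### 4.1 Transporting a prior between constraint sets

Fix an *anchor* $\vartheta\in\Theta$ and define
$$A_l(\theta)=-\bar H_\theta(\bar H_\theta^*\bar H_\theta)^{-1}(\partial_l\bar H_\theta)^* .$$
For $\theta\in\Theta$, put $\theta_t=\vartheta+t(\theta-\vartheta)$. Let $\Phi_\theta=X_1$, where the operators $X_t$ solve the linear equation
$$\dot X_t=\sum_l(\theta-\vartheta)_l\,A_l(\theta_t)X_t,\qquad X_0=I . \tag{4.1}$$

**Lemma 4.1.** *Assume A-1, and that the maps $\partial_lH_\theta$ are also smooth. The following statements hold, with constants that do not depend on $\vartheta$.*

*(i) The map $\theta\mapsto\Phi_\theta$ is smooth, and $\|\Phi_\theta^{-1}\|\le C$. The operator $\Phi_\theta$ maps $\mathcal A_\vartheta$ onto $\mathcal A_\theta$, and it maps $\mathcal V_\vartheta$ isometrically onto $\mathcal V_\theta$.*

*(ii) $\|\Phi_\theta-I\|+\|P_\theta^\perp\partial_l\Phi_\theta\|\le C|\theta-\vartheta|$. If $k=1$, then $P_\theta^\perp\partial_1\Phi_\theta=0$ for all $\theta$.*

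**Proof.** The $A_l$ are smooth. Differentiating (4.1) with respect to $\theta$ and applying Gronwall's inequality shows that $\Phi_\theta$ is smooth. Solving (4.1) backwards gives the bounded inverse.

Since $\bar H_\theta^*A_l(\theta)=-(\partial_l\bar H_\theta)^*$, the derivative of $t\mapsto\bar H_{\theta_t}^*X_t$ vanishes. So $\bar H_\theta^*\Phi_\theta=\bar H_\vartheta^*$, which gives the mapping properties. If $u\in\mathcal V_\vartheta$, then $X_tu\in\mathcal V_{\theta_t}$, while $\dot X_tu$ is orthogonal to $\mathcal V_{\theta_t}$. Hence $\|X_tu\|$ is constant.

At $\theta=\vartheta$ we have $\Phi_\theta=I$ and $\partial_l\Phi_\theta=A_l(\vartheta)$, and $P_\vartheta^\perp A_l(\vartheta)=0$. Both operators in *(ii)* thus vanish at $\vartheta$, and both are Lipschitz in $\theta$. If $k=1$, then $\partial_1\Phi_\theta=A_1(\theta)\Phi_\theta$ for every $\theta$, which gives the last claim. □

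### 4.2 A feasible posterior

In this subsection $F_*$ and $H_\theta$ are fixed, and $\nu$ is a known probability measure on $S$.

**C-1.** The density $p_*=dF_*/d\nu$ is bounded away from zero and infinity. The map $\theta\mapsto H_\theta$, with values in the bounded operators from $\mathcal G$ to $L^2(\nu)$, is $\kappa+1$ times continuously differentiable. For all $\theta$ and $a$, $Var^\nu(H_\theta a)\ge c\|a\|^2$.

**C-2.** At sample size $n$, the restrictions imposed are those indexed by a closed subspace $\mathcal G_n\subset\mathcal G$. These subspaces increase with $n$, and their union is dense in $\mathcal G$. All the restrictions hold at $\theta_*$, and those in $\mathcal G_1$ satisfy A-2 with $\Pi=\nu$.

The dimension of $\mathcal G_n$ is unrestricted, and $\mathcal G_n=\mathcal G$ is allowed. The bounds on $p_*$ need not be known. The procedure has three ingredients.

1. *A base prior* $p\sim\mathcal N(p_0,\Omega)$ on $L^2(\nu)$, where $\Omega$ is injective and $\mathrm{tr}\,\Omega^{1/2}<\infty$.
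2. *A pilot density* $w$ with respect to $\nu$, computed from an independent sample. We require that $c\le w\le C$ with probability tending to one, and that $\int|w-p_*|\,d\nu\to0$ in probability. We set $d\Pi=w\,d\nu$.
3. *An anchor* $\vartheta$, chosen in one of two ways. *(a)* If $k=1$, it may be any fixed point of $\Theta$. *(b)* For any $k$, it may be a point of $\Theta\cap n^{-1/2}\mathbb Z^k$ nearest to a $\sqrt n$-consistent estimator. That estimator may use the main sample.

Construct $\mathcal A_\theta$ and $\Phi_\theta$ from $\Pi$ and from the restriction of $H_\theta$ to $\mathcal G_n$. Let $\mathrm{pr}_\vartheta$ be the orthogonal projection of $\mathcal E$ on the affine space $\mathcal A_\vartheta$. The prior of $f$ given $\theta$ is the law of
$$f=\Phi_\theta\,\mathrm{pr}_\vartheta(p/w). \tag{4.2}$$
It is Gaussian, and its draws satisfy all the restrictions in $\mathcal G_n$.

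**Theorem 4.1.** *Assume C-1, C-2 and A-3. Let $\mu_\theta^{\hat r}$ be the posterior obtained from the likelihood (2.2) and the prior (4.2), with ingredients 1 to 3. Then*
$$\big\|\mu_\theta^{\hat r}-\mathcal N\big(\hat\theta_n,(n\mathcal I)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability},$$
*where $\hat\theta_n$ and $\mathcal I$ are those of the full system $\mathcal G$. Equal-tailed credible intervals for any nonzero linear combination of the coordinates of $\theta$ have asymptotically their nominal coverage.*

**Proof.** In Steps 1 to 3, $w=w_n$ and $\vartheta=\vartheta_n$ are deterministic. We suppose that $c\le w_n\le C$ and $w_n\to p_*$ in $L^1(\nu)$. In case *(b)* we also suppose that $\vartheta_n-\theta_*=O(n^{-1/2})$. We check the conditions of Theorem 3.3.

*Step 1: regularity and effective dimension.* The norms of $L^2(\nu)$ and $\mathcal E$ are uniformly equivalent, and $f_*=p_*/w$. The functional $a\mapsto\mathbf E_*H_\theta a$ does not depend on $\Pi$, and its norm on $\mathcal G_n$ is at least its norm on $\mathcal G_1$. So A-1, A-2 and the hypothesis of Lemma 4.1 hold.

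Let $Ou=P_\vartheta^\perp(u/w)$, an operator from $L^2(\nu)$ to $\mathcal E$ with $\|O\|\le C$. The covariance of $\mathrm{pr}_\vartheta(p/w)$ is $O\Omega O^*$. Let $\lambda_j$ be its positive eigenvalues, in decreasing order, and let $\varphi_j\in\mathcal V_\vartheta$ be corresponding orthonormal eigenfunctions. Then (4.2) has the form (2.1), with
$$f_{0\theta}=\Phi_\theta\,\mathrm{pr}_\vartheta(p_0/w),\qquad\varphi_{\theta j}=\Phi_\theta\varphi_j .$$
Assumption A-4 follows from Lemma 4.1.

The min–max principle gives $\lambda_j\le C\bar\lambda_j$, where the $\bar\lambda_j$ are the ordered eigenvalues of $\Omega$. As $\sum\bar\lambda_j^{1/2}<\infty$, the argument used for Corollary 3.1 gives $N=o(\sqrt n)$.

*Step 2: approximation.* Put $p_n=w\,\Phi_{\theta_*}^{-1}f_*$. We claim that $p_n$ converges in $L^2(\nu)$ to some $p_\infty$. In case *(b)*, Lemma 4.1*(ii)* gives $p_n\to p_*$.

In case *(a)*, $p_n$ is the value at $\vartheta$ of the solution of $\partial_\theta u=\tilde A_n(\theta)u$ with $u(\theta_*)=p_*$, where $\tilde A_n(\theta)u=wA_1(\theta)(u/w)$. For fixed $\theta$ and $u\in L^2(\nu)$, we have $\tilde A_n(\theta)u=-w\bar H_\theta\bar a_n$, where $\bar a_n\in\mathbb R\oplus\mathcal G_n$ solves
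$$\int(\bar H_\theta\bar a_n)(\bar H_\theta\bar a)\,w\,d\nu=\int(\partial_1\bar H_\theta\bar a)\,u\,d\nu\qquad\text{for all }\bar a\in\mathbb R\oplus\mathcal G_n .$$
Let $\bar a_\infty$ solve the same problem with $(p_*,\mathcal G)$ in place of $(w,\mathcal G_n)$. Let $\bar a_n'$ be its projection on $\mathbb R\oplus\mathcal G_n$. Using $\bar a=\bar a_n-\bar a_n'$ in both equations gives
$$\|\bar a_n-\bar a_n'\|\le C\|p_*\bar H_\theta\bar a_\infty-w\bar H_\theta\bar a_n'\|_{L^2(\nu)} .$$
The right side tends to zero, because $\bar a_n'\to\bar a_\infty$ and $w\to p_*$ boundedly in $\nu$-measure.

Hence the uniformly bounded operators $\tilde A_n(\theta)$ converge strongly, for each $\theta$, to the operator $\tilde A_\infty(\theta)$ built from $(p_*,\mathcal G)$. Let $u_\infty$ solve the limiting differential equation with $u_\infty(\theta_*)=p_*$. Gronwall's inequality and dominated convergence give
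$$\|p_n-u_\infty(\vartheta)\|_{L^2(\nu)}\le C\int_\Theta\|(\tilde A_n-\tilde A_\infty)(\theta)\,u_\infty(\theta)\|_{L^2(\nu)}\,d\theta\to0 .$$
This proves the claim.

Since $p_n/w\in\mathcal A_\vartheta$, we have $f_*=\Phi_{\theta_*}\mathrm{pr}_\vartheta(p_n/w)$. Apply (3.1) with $\mathsf L=\Phi_{\theta_*}O\Omega^{1/2}$. For every $\chi\in L^2(\nu)$,
$$\limsup_n\rho_n^2\le C\|p_\infty-p_0-\Omega^{1/2}\chi\|_{L^2(\nu)}^2 .$$
The range of $\Omega^{1/2}$ is dense, so $\rho_n\to0$.

*Step 3: bias and weighting.* For this prior,
$$v_l=(\partial_l\Phi_\theta)_{\theta=\theta_*}\Big\{\mathrm{pr}_\vartheta(p_0/w)+\sum_jg_j\varphi_j\Big\},$$
and the vector in braces has bounded norm. By Lemma 4.1*(ii)*, $\gamma_n=0$ in case *(a)* and $\gamma_n=O(n^{-1/2})$ in case *(b)*. In both cases,
$$|B_n|\le n\rho_n\gamma_n+CN=o(\sqrt n).$$

The score $s^{(n)}$ attached to $\mathcal G_n$ is the $L^2(F_*)$ projection of $s$ on $H\mathcal G_n$, so it converges to $s$. Also $f_*\to1$ boundedly in $\nu$-measure. Therefore
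$$\eta_n\le\max_l\big\{C\|s_l^{(n)}-s_l\|+\|(f_*-1)s_l\|\big\}\to0 .$$
Theorem 3.3 gives (3.7) for the system $\mathcal G_n$. Replacing $s^{(n)}$ by $s$ changes the centre by $o_p(n^{-1/2})$ and the information by $o(1)$. This proves the result for deterministic $w_n$ and $\vartheta_n$.

*Step 4: random pilot and anchor.* Let $\Delta_n(w,\vartheta)$ be the total variation distance in the statement. It is bounded. Choose $\epsilon_n\to0$ so slowly that the pilot belongs to
$$\mathcal W_n=\Big\{w:\ c\le w\le C,\ \int|w-p_*|\,d\nu\le\epsilon_n\Big\}$$
with probability tending to one. Steps 1 to 3 apply to every admissible deterministic sequence. Hence $\mathbf E_*\Delta_n(w,\vartheta)\to0$ uniformly over $w\in\mathcal W_n$. In case *(b)* the convergence is also uniform over $|\vartheta-\theta_*|\le M/\sqrt n$, for each fixed $M$.

In case *(a)*, it suffices to condition on the independent pilot. In case *(b)*, we also use Le Cam's discretization argument (van der Vaart, 1998, Section 5.7). The ball $|\vartheta-\theta_*|\le M/\sqrt n$ contains at most $(2M+1)^k$ grid points. When the anchor lies in the ball, its $\Delta_n$ is at most the sum of $\Delta_n$ over these points, and this sum is $o_p(1)$. The probability that the anchor lies outside the ball is arbitrarily small for large $M$.

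Finally, $\sqrt n(\hat\theta_n-\theta_*)$ converges in law to $\mathcal N(0,\mathcal I^{-1})$ by the central limit theorem. This gives the coverage statement. □

**Remark 4.1.** Under C-1 and C-2, a suitable pilot and a suitable preliminary estimator always exist.

For the pilot, set aside $n_0\to\infty$ observations, with $n_0=o(n)$. This has no first-order cost. Take increasingly fine finite partitions that generate the Borel sets of $S$, and discard the $\nu$-null cells. Let $w$ be the histogram with respect to $\nu$ on a partition refined so slowly that $\sum_{\text{cells}}1/\nu(\text{cell})=o(n_0)$. By Chebyshev's inequality, the ratio of $w$ to its expectation tends to one uniformly, in probability. That expectation obeys the same bounds as $p_*$, and it converges to $p_*$ in $L^1(\nu)$ by the martingale convergence theorem.

For the preliminary estimator, let $(a_j)$ be an orthonormal basis of $\mathcal G_1$, put $\omega_\theta=(2^{-j}H_\theta a_j)_j$, and let $\tilde\theta$ minimize $|\mathbb P_n\omega_\theta|$. The map $\theta\mapsto\mathbf E_*\omega_\theta$ vanishes only at $\theta_*$, where its derivative has rank $k$. By compactness, $|\mathbf E_*\omega_\theta|\ge c|\theta-\theta_*|$. Lemma 2.1 and (2.3) then give
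$$c\sqrt n\,|\tilde\theta-\theta_*|\le2\sup_\theta|\mathbb G_n\omega_\theta|=O_p(1).$$

### 4.3 Conditional moment restrictions

Let $x=(y,z)$, and suppose that $\mathbf E_*[\varrho(\theta_*,x)\,|\,z]=0$ for a residual $\varrho$ with values in $\mathbb R^d$. Take $\mathcal G_n=\mathcal G=L^2(\nu_z;\mathbb R^d)$, where $\nu_z$ is the marginal law of $z$ under $\nu$, and put $H_\theta a=a(z)'\varrho(\theta,x)$. Write
$$G(z)=\mathbf E_*[\partial\varrho(\theta_*,x)/\partial\theta'\,|\,z],\qquad V(z)=Var_*(\varrho(\theta_*,x)\,|\,z).$$
Assumptions C-1 and C-2 hold under the following conditions:

- $p_*$ is bounded away from zero and infinity;
- $\varrho$ is $\kappa+2$ times continuously differentiable in $\theta$, and $\mathbf E^\nu[\sup_\theta|\partial^\alpha\varrho|^2\,|\,z]$ is bounded for $|\alpha|\le\kappa+2$;
- $Var^\nu(\varrho(\theta,x)\,|\,z)\ge cI$ for all $\theta$ and $z$;
- $\theta_*$ is an interior point and the only solution of the conditional restriction, and $\mathbf E_*[G(z)'G(z)]$ is nonsingular.

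Indeed, the second condition gives differentiability in operator norm by Taylor's formula, and the third gives the variance bound. The norm $\|H_\theta^*f_*\|^2$ is comparable to $\mathbf E_*|\mathbf E_*[\varrho(\theta,x)|z]|^2$, so the fourth condition and compactness give A-2.

The characterization of $s$ in Section 3.3 yields
$$s=-G(z)'V(z)^{-1}\varrho(\theta_*,x),\qquad\mathcal I=\mathbf E_*[G(z)'V(z)^{-1}G(z)].$$
Thus $\mathcal I^{-1}$ is the bound of Chamberlain (1987). By Theorem 4.1, the posterior attains it while imposing the entire conditional restriction at every sample size. The functions $p_*$, $G$ and $V$ need not be continuous.
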